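# A Sharp Stepsize-Ratio Threshold for Constrained Nonconvex Federated Optimization via Mini-batch SSCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) via stochastic successive convex approximation (SSCA) uses a stepsize $\rho_t$ to average convex surrogates and a stepsize $\gamma_t$ to update the model. Its convergence theory requires $\gamma_t/\rho_t\to0$, whereas its experiments keep this ratio constant. This paper determines when a constant ratio is admissible. First, we show that without functional constraints every constant ratio is admissible, for general strongly convex surrogates. Next, we show that with stochastic nonconvex constraints, all limit points are almost surely stationary if $\limsup_t\gamma_t/\rho_t<\mu_0/\kappa$. Here, $\mu_0$ is the strong convexity modulus of the objective surrogate, and $\kappa$ measures how far the surrogates are from being upper bounds. We also give a condition that does not involve the penalty parameter. Finally, we prove that the threshold $\mu_0/\kappa$ is exact. For every larger ratio, there is a planar problem with a quadratic objective and one concave constraint on which noise-free SSCA circles forever, far from all Karush-Kuhn-Tucker (KKT) points, however small the stepsizes are.

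**Index Terms.** Federated learning, stochastic successive convex approximation, single time scale, momentum, nonconvex constraints.

## I. Introduction

Cui, Li, and Ye [1] designed sample-based and feature-based FL algorithms around mini-batch SSCA. In each round, the server blends a new convex surrogate into a running average with weight $\rho_t$, solves the averaged problem, and moves a fraction $\gamma_t$ of the way to its solution. Constraints are handled by an exact penalty. Like the earlier SSCA theory [2]–[4], their analysis requires $\gamma_t/\rho_t\to0$, so that the average can track the model.

Two features of [1] suggest that this requirement may be unnecessary. Its experiments use constant ratios between $1/3$ and $3/2$. It also shows that unconstrained SSCA with a quadratic surrogate is momentum stochastic gradient descent (SGD), which needs no separation of time scales.

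Existing single-time-scale results do not settle the matter. Gradient averaging over a convex set converges with proportional stepsizes [5], [6], which covers the quadratic surrogate without functional constraints. The extension to nonsmooth compositions in [7] requires differentiability with respect to the inner expectations, and so excludes the exact penalty. A gradient-averaging form of SSCA is analyzed in [8] for convex constraints and a sufficiently small ratio. The method of [9] allows nonconvex constraints, but they are deterministic, and their surrogates are upper bounds that are not averaged. Stochastic majorization-minimization [10] averages general surrogates but also needs upper bounds. Recent complexity results for stochastic constraints, such as [11], [12], concern other algorithms.

This leaves three questions: 1) whether SSCA behaves like a momentum method for every surrogate, 2) whether it still does so under constraints, and 3) if not, how large the ratio can be. Our contributions are as follows.

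- Without functional constraints, we prove convergence for every constant ratio and general strongly convex surrogates (Theorem 1).
- With stochastic nonconvex constraints, we prove convergence below the ratio $\mu_0/\kappa$. We also give a condition independent of the penalty parameter and the number of constraints (Theorem 2).
- Above $\mu_0/\kappa$, we construct a two-dimensional counterexample (Theorem 3). Hence, the threshold is exact, and no fixed positive ratio works for all constrained problems.

We know of no earlier convergence theorem or counterexample for these algorithms with averaged constraint surrogates at a constant ratio. Table I collects the main symbols.

**Table I.** Main notation. The index $m=0$ refers to the objective.

| Notation | Description |
|---|---|
| $F_m$, $\bar F_m^{(t)}$ | objective or constraint function, and its averaged surrogate |
| $\omega_t$, $\bar\omega_t$ | model and subproblem solution in round $t$ |
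| $\mu_m$, $K_m$ | strong convexity modulus and defect of a surrogate |
| $c$, $a$ | penalty parameter and stepsize ratio |

## II. System Setting

The clients hold samples $\mathbf x_1,\dots,\mathbf x_N$. Let $F_m(\omega)=\frac1N\sum_n f_m(\omega;\mathbf x_n)$ for $m=0,\dots,M$, and let $\mathcal X\subset\mathbb R^d$ be compact and convex. Omitting the index $m$ denotes the vector of all $M+1$ components.

**Problem 1 (Federated Optimization).** Minimize $F_0(\omega)$ over $\mathcal X$ subject to $F_m(\omega)\le0$, $m=1,\dots,M$.

Eliminating the slack variables from the transformed problem of [1] gives the following.

**Problem 2 (Penalized Problem).** Minimize $\Phi(\omega)=h(F(\omega))$ over $\mathcal X$, where $h(u)=u_0+c\sum_{m\ge1}[u_m]_+$ and $c>0$.

A point $\omega$ is *stationary* if $-\nabla F_0(\omega)-\sum_{m\ge1}\lambda_m\nabla F_m(\omega)$ is normal to $\mathcal X$ at $\omega$ for some $\lambda\in[0,c]^M$, with $\lambda_m=0$ when $F_m(\omega)<0$ and $\lambda_m=c$ when $F_m(\omega)>0$. A feasible stationary point is a KKT point of Problem 1.

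**Assumption 1 (Functions and Surrogates).** Each $f_m(\cdot;\mathbf x_n)$ has a Lipschitz gradient on $\mathcal X$. Its surrogate $\bar f_m(\omega;\omega',\mathbf x_n)$ is Lipschitz on $\mathcal X\times\mathcal X$. As a function of $\omega$, the surrogate is $\mu_m$-strongly convex with $\mu_m>0$, has a gradient that is bounded and Lipschitz uniformly in $\omega'$, and matches the value and gradient of $f_m$ at $\omega'$.

For $m=0$, matching the value is a normalization that does not affect the iterates. Put $G(\omega;\omega')=\frac1N\sum_n\bar f(\omega;\omega',\mathbf x_n)$. We define the *defect* $K_m$ as the smallest nonnegative number such that
$$F_m(\omega)\le G_m(\omega;\omega')+\tfrac{K_m}{2}\|\omega-\omega'\|^2,\qquad \omega,\omega'\in\mathcal X.\tag{1}$$
The examples in [1] use the quadratic surrogate
$$\bar f_m(\omega;\omega',\mathbf x)=f_m(\omega';\mathbf x)+\langle\nabla f_m(\omega';\mathbf x),\omega-\omega'\rangle+\tau\|\omega-\omega'\|^2\tag{2}$$
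with an arbitrary $\tau>0$. In that case, $\mu_m=2\tau$, and $\nabla^2F_m\preceq LI$ implies $K_m\le[L-2\tau]_+$.

**Algorithm 1 (Mini-batch SSCA [1]).** Choose $\omega_1\in\mathcal X$ and set $\bar F^{(0)}=0$. For $t=1,2,\dots$:

1. The server obtains the mini-batch surrogate $g^{(t)}$. This is a random convex combination of the $\bar f(\cdot;\omega_t,\mathbf x_n)$ whose mean, given the past, is $G(\cdot;\omega_t)$.
2. It sets $\bar F^{(t)}=(1-\rho_t)\bar F^{(t-1)}+\rho_tg^{(t)}$ and $\bar\omega_t=\arg\min_{\omega\in\mathcal X}h(\bar F^{(t)}(\omega))$.
3. It sets $\omega_{t+1}=\omega_t+\gamma_tv_t$, where $v_t=\bar\omega_t-\omega_t$.

Sample-based and feature-based FL differ only in how Step 1 is carried out, so this description covers all four algorithms of [1].

Define the weights $w_{t,1}=\prod_{j=2}^t(1-\rho_j)$ and $w_{t,s}=\rho_s\prod_{j=s+1}^t(1-\rho_j)$ for $2\le s\le t$. They sum to one. Let $\sigma_t^2=\sum_sw_{t,s}^2$.

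**Assumption 2 (Stepsizes).** The stepsizes $\rho_t,\gamma_t\in(0,1]$ are deterministic, with $\gamma_t\to0$, $\sum_t\gamma_t=\infty$, and $\sigma_t^2\log t\to0$. In addition, either (a) $\sum_t\gamma_t\sigma_t<\infty$, or (b) the set of values of $\Phi$ at stationary points has empty interior.

Take $\rho_t=a_1t^{-\alpha}$ and $\gamma_t=a_2t^{-\alpha}$ with $0<\alpha<1$. The recursion $\sigma_t^2=(1-\rho_t)^2\sigma_{t-1}^2+\rho_t^2$ gives $\sigma_t^2=O(t^{-\alpha})$, so (a) holds for $\alpha>2/3$. Condition (b) holds when the $F_m$ are real analytic and $\mathcal X$ is semialgebraic, because a lower semicontinuous definable function has finitely many Clarke critical values [13].

**Remark 1 (Unbounded Domain).** Theorems 1 and 2 also hold for $\mathcal X=\mathbb R^d$ on the event that $\{\omega_t\}$ is bounded, if their hypotheses hold on every closed ball with common $\mu_m$ and $K_m$. Indeed, $\{\bar\omega_t\}$ is then bounded by strong convexity, so the run coincides with the run on one of countably many balls.

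## III. Single-time-scale SSCA for Unconstrained Optimization

In this section, $M=0$.

**Theorem 1 (Convergence for Every Ratio).** Let Assumptions 1 and 2 hold, and let $\gamma_t=a\rho_t$ for all large $t$, where $a>0$ is arbitrary. Then, almost surely, all limit points of $\{\omega_t\}$ are stationary.

*Proof:* See Appendix B.

The classification loss in [1] is analytic. By Remark 1, Theorem 1 therefore covers bounded runs under the schedules of the unconstrained experiments in [1].

**Remark 2 (Connection Between SSCA and Momentum SGD).** The proof uses the energy $F_0(\omega_t)+aD_t$, where $D_t$ is the optimality gap of $\omega_t$ for the averaged surrogate. For (2), $D_t$ is the gap function used in [5], [6], and on $\mathbb R^d$ it is a multiple of the squared momentum. Our observation is that the cancellation behind this energy needs only convexity of the surrogate.

## IV. Single-time-scale SSCA for Constrained Optimization

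### A. Convergence Below the Threshold

Define the total defect $\kappa=K_0+c\sum_{m\ge1}K_m$.

**Theorem 2 (Convergence Below the Threshold).** Let Assumptions 1 and 2 hold, and let $\gamma_t\le a\rho_t$ for all large $t$.

i) If $a\kappa<\mu_0$, then, almost surely, all limit points of $\{\omega_t\}$ are stationary.

ii) If $a<1$, statement i) remains true after removing from $\kappa$ every constraint $m$ that satisfies
$$4aK_m<(1-a)(2-a)\mu_m.\tag{3}$$

*Proof:* See Appendix C.

**Remark 3 (Dependence on the Penalty Parameter).** Statement ii) matters when $c$ is large, as in [1], where $c=10^5$. For the surrogate (2) with $\nabla^2F_m\preceq LI$ for all $m$, it shows that $a\le\min\{\frac12,\frac{\tau}{3L}\}$ suffices for every $c$ and $M$.

### B. Non-convergence Above the Threshold

Identify $\mathbb R^2$ with $\mathbb C$, and put $\mu=2\tau$. The following problem has parameters $\delta>0$ and an even integer $q$.

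**Problem 3 (Quadratic Minimization Outside a Disc).**
$$\begin{aligned}\min_{\omega\in[-2,1]\times[-2,2]}\quad&F_0(\omega)=\frac\mu2\Big(1+\frac{1+\delta}{a}\Big)|\omega|^2-\frac{\mu\delta^3}{a}\operatorname{Im}\omega\\ \text{s.t.}\quad&F_1(\omega)=1-|2\omega|^q\le0.\end{aligned}$$

Since $F_1$ is concave, the surrogate (2) has $K_1=0$ and $\kappa=K_0=(1+\delta)\mu/a$. For small $\delta$, the unique solution is $i/2$. All stationary points lie in the disc $|\omega|\le\frac12$, because one outside it would minimize the convex function $F_0$ over the box.

**Theorem 3 (Non-convergence Above the Threshold).** Fix any $a,\tau,c>0$. For every sufficiently small $\delta>0$, there is a $q$ with the following property. Apply Algorithm 1 to Problem 3 with the full-batch surrogate (2), with $\omega_1=1$, and with any stepsizes such that
$$\rho_1=1,\qquad \gamma_t=a\rho_t\ \ (t\ge2),\qquad 0<\gamma_t\le a/q\ \ (t\ge1).$$
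Then $0.9\le|\omega_t|\le1.1$ for all $t$, so no limit point is stationary or KKT. If $\sum_t\gamma_t=\infty$, the iterates wind around the origin infinitely often.

*Proof:* See Appendix D.

Theorem 3 allows stepsizes satisfying Assumption 2. If $aK>\mu$, then $\kappa\le K$ for small $\delta$. This yields our main conclusion.

**Corollary 1 (Exact Threshold).** Fix $\mu,K>0$, and consider all instances satisfying Assumptions 1 and 2 with $\mu_0\ge\mu$ and $\kappa\le K$. An eventually constant ratio $a$ guarantees almost surely stationary limit points on this class if $a<\mu/K$, and does not if $a>\mu/K$. In particular, for the surrogate (2), concave constraint functions, and $\nabla^2F_0\preceq LI$ with $L>2\tau$, the critical ratio is
$$a^\star=\frac{2\tau}{L-2\tau}.$$

**Remark 4 (Mechanism).** The following picture is informal and is not used in the proof. Up to a constant and the small linear term, $\bar F_0^{(t)}(z)=\frac\mu2|z|^2+K_0\langle\sum_sw_{t,s}\omega_s,z\rangle$. On a circle, this repels the model from its own past. Rotation at angular speed $\Omega$ therefore sustains itself when
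$$\Omega=\frac{aK_0}{\mu}\cdot\frac{\Omega}{1+\Omega^2},$$
which has a nonzero solution exactly when $aK_0>\mu$. That old radial gradients act tangentially on a sphere was noted for normalized networks in [14].

In SSCA, the lag of the constraint surrogate would normally cancel this effect. A large $q$ removes that lag, at the price of a slow outward drift. The right edge of the box undoes the drift once per turn, and the linear term restarts the rotation there.

## V. Conclusions

Mini-batch SSCA needs no separation of time scales without functional constraints. With them, its worst-case critical ratio is exactly $\mu_0/\kappa$. This is a worst-case statement and does not imply that the constrained experiments of [1] fail. We have not settled the case $a\kappa=\mu_0$, nor whether (3) is the best condition that is uniform in $c$.

## Appendix A: Preliminary Results

In Appendices A–C, $C$ denotes constants independent of $t$. Let $\hat F^{(t)}=\sum_sw_{t,s}G(\cdot;\omega_s)$ and
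$$\varepsilon_t=\sigma_t+\sum_m\sup_{\mathcal X}\big(|\bar F_m^{(t)}-\hat F_m^{(t)}|+\|\nabla\bar F_m^{(t)}-\nabla\hat F_m^{(t)}\|\big).$$
Note that $\rho_t\le\sigma_t$ and that $\bar F_0^{(t)}$ is $(1-\sigma_t)\mu_0$-strongly convex.

**Lemma 1.** Almost surely, $\varepsilon_t\to0$. Under Assumption 2(a), also $\sum_t\gamma_t\varepsilon_t<\infty$ almost surely.

*Proof:* We have
$$\bar F^{(t)}-\hat F^{(t)}=\sum_sw_{t,s}\big(g^{(s)}-G(\cdot;\omega_s)\big)-(1-\rho_1)w_{t,1}g^{(1)}.$$
The last term and its gradient are $O(\sigma_t)$. Let $e_t(\omega)$ be a component of the sum or of its gradient. It is a weighted sum of uniformly bounded, uniformly Lipschitz martingale differences. By the Azuma–Hoeffding inequality, $e_t(\omega)$ and $e_t(\omega)-e_t(\omega')$ are sub-Gaussian with scales $C\sigma_t$ and $C\sigma_t\|\omega-\omega'\|$.

Since $\sigma_t^2\log t\to0$, the Borel–Cantelli lemma gives $e_t\to0$ on a countable dense set. Equicontinuity makes the convergence uniform. Dudley's entropy bound [15, Sec. 8.1] gives $\mathbb E\sup_{\mathcal X}|e_t|\le C\sigma_t$, which proves the second claim. ∎

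We fix a sample path on which Lemma 1 holds. For $t\ge2$, define
$$p_t=\sum_{s<t}w_{t-1,s}(\omega_t-\omega_s),\qquad S_t=\sum_{s<t}w_{t-1,s}\|\omega_t-\omega_s\|^2,$$
as well as $R_t=S_t+\|p_t\|^2\le2S_t$ and $\Gamma_t=\|v_t\|^2+S_t$.

**Lemma 2.** For every $b\in[0,1]$,
$$R_{t+1}\le(1-b\rho_t)R_t-(1-b)\rho_tS_t+\Big(2+\frac{4}{(2-b)\rho_t}\Big)\gamma_t^2\|v_t\|^2.$$

*Proof:* Drop the index $t$. Expanding the definitions gives $p_{t+1}=(1-\rho)p+\gamma v$ and
$$R_{t+1}=(1-\rho)S+(1-\rho)^2\|p\|^2+4(1-\rho)\langle p,\gamma v\rangle+2\gamma^2\|v\|^2.$$
The cross term is at most $(2-b)\rho(1-\rho)^2\|p\|^2+\frac{4\gamma^2}{(2-b)\rho}\|v\|^2$. Finally,
$$(1-\rho)^2(1+(2-b)\rho)\le(1-\rho)(1+(1-b)\rho)\le1-b\rho.\qquad∎$$

The next lemma is a Lyapunov argument of a kind standard in stochastic approximation, including its use of Assumption 2(b); cf. [7], [16].

**Lemma 3.** Suppose that $\gamma_t\le a\rho_t$ and that a sequence $E_t$ satisfies
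$$E_{t+1}\le E_t-b_0\gamma_t\|v_t\|^2+C\gamma_t\varepsilon_t,\qquad|E_t-\Phi(\omega_t)|\le C(\sqrt{\Gamma_t}+\varepsilon_t)\tag{4}$$
for some $b_0>0$ and all large $t$. Then all limit points of $\{\omega_t\}$ are stationary.

*Proof:* Add $\frac{b_0}{8a}R_t$ to $E_t$. The second inequality in (4) persists, so $E_t$ is bounded. Lemma 2 with $b=0$ gives, for some $b_1>0$,
$$E_{t+1}\le E_t-b_1\gamma_t\Gamma_t+C\gamma_t\varepsilon_t.\tag{5}$$

First, we note the following fact.

$(\ast)$ If $\omega_t\to\omega^\star$ and $\Gamma_t\to0$ along a subsequence, then $\omega^\star$ is stationary.

Indeed, along that subsequence, $\bar F^{(t)}\to G(\cdot;\omega^\star)$ uniformly and $\bar\omega_t\to\omega^\star$. Hence, $\omega^\star$ minimizes $h(G(\cdot;\omega^\star))$ over $\mathcal X$. The optimality condition of this convex problem is stationarity.

Next, we show that $E_t$ converges. Under Assumption 2(a), this follows from (5). Under (b), suppose that $\liminf E_t<e<\limsup E_t$. Then $E_t\le e<E_{t+1}$ infinitely often. Along these indices, (5) forces $E_t\to e$ and $\Gamma_t\to0$. By $(\ast)$ and (4), every such $e$ is the value of $\Phi$ at a stationary point, contradicting (b).

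Finally, let $\omega^\star$ be a nonstationary limit point. By $(\ast)$, there is a ball around $\omega^\star$ in which $\Gamma_t$ is bounded away from zero for large $t$. While $\omega_t$ is in this ball, $E_{t+1}\le E_t-b_2\gamma_t$ for some $b_2>0$. Since $\sum\gamma_t=\infty$, the iterates cannot remain there. They thus travel infinitely often from the concentric ball of half the radius to the outside. Each trip lowers $E_t$ by a fixed amount, because $v_t$ is bounded. This contradicts the convergence of $E_t$. ∎

## Appendix B: Proof of Theorem 1

Let $\hat\omega_t$ minimize $\hat F_0^{(t)}$ over $\mathcal X$. The optimality conditions of $\hat\omega_t$ and $\bar\omega_t$ give $\|\hat\omega_t-\bar\omega_t\|\le\varepsilon_t/\mu_0$. Define the nonnegative gaps
$$D_t=\hat F_0^{(t-1)}(\omega_t)-\hat F_0^{(t-1)}(\hat\omega_{t-1}),\qquad D_t'=\hat F_0^{(t)}(\omega_t)-\hat F_0^{(t)}(\hat\omega_t).$$
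By convexity, $D_{t+1}\le(1-\gamma_t)D_t'+C\gamma_t\varepsilon_t$. By the recursion for $\hat F_0^{(t)}$ and strong convexity of $G_0$,
$$\begin{aligned}D_t'&\le(1-\rho_t)D_t+\rho_t\big(F_0(\omega_t)-G_0(\hat\omega_t;\omega_t)\big)\\&\le D_t-\rho_t\langle\nabla F_0(\omega_t),v_t\rangle-\tfrac{\mu_0}{2}\rho_t\|v_t\|^2+C\rho_t\varepsilon_t.\end{aligned}$$
By smoothness,
$$F_0(\omega_{t+1})\le F_0(\omega_t)+\gamma_t\langle\nabla F_0(\omega_t),v_t\rangle+C\gamma_t^2\|v_t\|^2.$$
Let $E_t=F_0(\omega_t)+aD_t$. Since $\gamma_t=a\rho_t$, the inner products cancel, and
$$E_{t+1}\le E_t-\gamma_t\big(\tfrac{\mu_0}{2}-C\gamma_t\big)\|v_t\|^2+C\gamma_t\varepsilon_t.$$
Moreover, $0\le D_t\le D_t'+C\rho_t\le C(\|v_t\|+\varepsilon_t)$. Thus, (4) holds, and Lemma 3 applies. ∎

## Appendix C: Proof of Theorem 2

Let $\mathcal A$ be empty for statement i), and let it be the set of constraints satisfying (3) for statement ii). Put $\kappa'=K_0+c\sum_{m\ge1,\,m\notin\mathcal A}K_m$, so that $a\kappa'<\mu_0$. Take $t$ large, and drop the index $t$ from $\rho_t,\gamma_t,v_t$.

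Define the vectors $U_t=\hat F^{(t-1)}(\omega_t)$, $Y=\hat F^{(t)}(\omega_t)$, and $Z=\hat F^{(t)}(\bar\omega_t)$. Averaging (1) over the past iterates gives $F_m(\omega_t)\le U_{t,m}+\frac{K_m}{2}S_t$. Together with strong convexity, this yields
$$\begin{aligned}Y_m&\le U_{t,m}+\tfrac{K_m}{2}\rho S_t,\\ U_{t+1,m}&\le(1-\gamma)Y_m+\gamma Z_m-\tfrac{\mu_m}{2}\gamma(1-\gamma)\|v\|^2.\end{aligned}\tag{6}$$
Since $\bar\omega_t$ minimizes the strongly convex function $h\circ\bar F^{(t)}$,
$$h(Z)\le h(Y)-\tfrac{\mu_0}{2}\|v\|^2+C\varepsilon_t.\tag{7}$$

For $m\in\mathcal A$, set $W_{t,m}=Y_m'=U_{t,m}+\frac{K_m}{2(1-a)}R_t$. For all other $m$, set $W_{t,m}=U_{t,m}$ and $Y_m'=U_{t,m}+\frac{K_m}{2}\rho S_t$. Then $Y\le Y'$ componentwise, and $h(Y')\le h(W_t)+\frac{\kappa'}{2}\rho S_t$.

For $m\in\mathcal A$, (6) and Lemma 2 with $b=a$ give
$$W_{t+1,m}\le(1-\gamma)Y_m'+\gamma Z_m-\frac\gamma2\Big[\mu_m(1-\gamma)-\frac{K_m}{1-a}\Big(2\gamma+\frac{4a}{2-a}\Big)\Big]\|v\|^2.$$
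By (3), the bracket is positive for large $t$. Hence, $W_{t+1}\le(1-\gamma)Y'+\gamma Z$ in every component, with the extra term $-\frac{\mu_0}{2}\gamma(1-\gamma)\|v\|^2$ in component $0$. As $h$ is convex and nondecreasing, (7) implies
$$h(W_{t+1})\le h(W_t)+\tfrac{\kappa'}{2}\rho S_t-\mu_0\gamma\big(1-\tfrac\gamma2\big)\|v\|^2+C\gamma\varepsilon_t.$$
Let $E_t=h(W_t)+\frac{\kappa'}{2}R_t$. By Lemma 2 with $b=0$,
$$E_{t+1}\le E_t-\gamma\big[\mu_0\big(1-\tfrac\gamma2\big)-\kappa'(a+\gamma)\big]\|v\|^2+C\gamma\varepsilon_t.$$
The bracket tends to $\mu_0-a\kappa'>0$. Also, $\|U_t-F(\omega_t)\|\le C\sqrt{S_t}$. Thus, (4) holds, and Lemma 3 applies. ∎

## Appendix D: Proof of Theorem 3

We first fix $\delta$ small in terms of $a$, then an auxiliary $\eta>0$ small in terms of $a$ and $\delta$, and finally $q$ large. Constants in $O(\cdot)$ depend only on $a$. A term $o(1)$ tends to zero as $q\to\infty$, uniformly in $t$ and in the stepsizes, so it can be absorbed into $O(\eta)$. Put
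$$\chi=1+\delta,\quad\beta=\delta^3,\quad V=2\sqrt\delta,\quad\varphi(\theta)=-\frac\beta4+\frac{\delta}{16}\Big[\frac34-\cos\theta\Big]_+.$$
Let $\ell_t=\gamma_t/a\le1/q$, so that $\ell_t=\rho_t$ for $t\ge2$. The box has diameter $5$, so $|\omega_{t+1}-\omega_t|\le5a\ell_t$. Write $\omega_t=r_te^{i\theta_t}$, with $\theta_1=0$ and the angle continued along the path.

Let $\mathsf E_t$ denote expectation over an index $J$ with $\Pr(J=s)=w_{t,s}$, and let $A=\sum_{j=J}^{t-1}\ell_j$. Since $\Pr(J\le s)=\prod_{j=s+1}^t(1-\rho_j)$, we have $\Pr(A>x+1/q)\le e^{-x}$ for $x\ge0$. We may thus couple $J$ with a standard exponential variable $\zeta$ such that
$$A\le\zeta+1/q.\tag{8}$$
Define
$$u_1=0,\quad u_{t+1}=\chi\mathsf E_t\sin(\theta_{t+1}-\theta_J),\qquad U_1=F_1(\omega_1),\quad U_{t+1}=\bar F_1^{(t)}(\omega_{t+1}).$$
For all $t\ge1$, these satisfy
$$\chi\mathsf E_t\sin(\theta_t-\theta_J)=(1-\ell_t)u_t,\qquad\bar F_1^{(t)}(\omega_t)=(1-\ell_t)U_t+\ell_tF_1(\omega_t).$$
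Choose $H$, independent of $q$, such that $cH$ exceeds the oscillation on $\mathcal X$ of every $G_0(\cdot;\omega')$. We prove the following by induction on $t$:

- **(H1)** $1-4\eta\le r_t\le e^{7\eta}$.
- **(H2)** $U_t\le-H$.
- **(H3)** $u_t\ge\varphi(\theta_t)$.
- **(H4)** $-\eta\ell_{t-1}\le\theta_t-\theta_{t-1}\le V\ell_{t-1}$, if $t\ge2$.

They hold for $t=1$. Assume that they hold up to $t$. Every estimate derived below for index $t$ then also holds for earlier indices.

*Step 1: The subproblem has zero slack.* By (H1), $F_1(\omega_t)\le1-1.8^q\le-(1+2a)H$. Hence, $\bar F_1^{(t)}(\omega_t)\le-(1+2\gamma_t)H$.

If $\bar F_1^{(t)}(\bar\omega_t)>0$, then $\bar\omega_t$ is a local, hence global, minimizer of $\bar F_0^{(t)}+c\bar F_1^{(t)}$ on $\mathcal X$. By the choice of $H$, the point $\omega_t$ has a smaller value, a contradiction. Therefore, $\bar\omega_t$ minimizes $\bar F_0^{(t)}$ over $\mathcal X\cap\{\bar F_1^{(t)}\le0\}$, and this set contains $\omega_t$. Convexity gives $U_{t+1}\le-(1-\gamma_t)(1+2\gamma_t)H\le-H$, which is (H2) for $t+1$.

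*Step 2: The constraint surrogate has no lag.* Put
$$B_t=\mathsf E_tr_J^{q-1},\quad\tilde r_t=B_t^{1/(q-1)},\quad n_t=\frac{\mathsf E_t[r_J^{q-1}e^{i\theta_J}]}{B_t},\quad b_t=\Big(1-\frac1q\Big)\frac{\mathsf E_tr_J^q}{B_t}.$$
Then $|n_t|\le1$, and (2) gives
$$\frac{\bar F_1^{(t)}(z)}{q2^qB_t}=b_t-\langle n_t,z\rangle+\frac{1+\tau\mathsf E_t|z-\omega_J|^2}{q2^qB_t}.\tag{9}$$
By (H1), the last term and its gradient are $o(1)$ on $\mathcal X$.

Jensen's inequality gives $b_t\ge\tilde r_t-o(1)$. By (8), $A\le2/q$ with probability at least $1/(2q)$. Hence,
$$\tilde r_t\ge(2q)^{-1/(q-1)}(r_t-10a/q)=r_t-o(1).$$
Since $\bar F_1^{(t)}(\omega_t)\le0$, it follows that
$$r_t\ge\langle n_t,\omega_t\rangle\ge b_t-o(1)\ge\tilde r_t-o(1)\ge r_t-o(1).$$
Consequently,
$$n_t=e^{i\theta_t}+o(1),\qquad b_t=r_t+o(1),\qquad\tilde r_t=r_t+o(1).\tag{10}$$

*Step 3: The objective surrogate pushes forward.* Write $v_t=\omega_t(x+iy)$. We have $\nabla\bar F_0^{(t)}(z)=\mu z+\frac\mu a(\chi\mathsf E_t\omega_J-i\beta)$. Therefore,
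$$\frac a\mu\nabla\bar F_0^{(t)}(\bar\omega_t)=\omega_t\big[(X+ax)+i(ay-Y)\big],\tag{11}$$
where $X-iY=a+(\chi\mathsf E_t\omega_J-i\beta)/\omega_t$. With $\Delta=\theta_t-\theta_J$, (H1) gives
$$X=a+\chi\mathsf E_t\cos\Delta-\beta\sin\theta_t+O(\eta),\qquad Y=u_t+\beta\cos\theta_t+O(\eta).\tag{12}$$

Let $\Delta'$ be the projection of $\Delta$ onto $[0,V\zeta]$. By (H4) and (8), $\mathsf E_t|\Delta-\Delta'|=O(\eta)$. Outside an event of probability $P=e^{-\pi/(2V)}$, we have $V\zeta\le\pi/2$, and there
$$1-\cos\Delta'\le\sin\Delta'\le\sin V\zeta.$$
The mean of $\sin V\zeta$ is $V/(1+V^2)$, and $\chi/(1+V^2)\le1-2\delta$. Since $P$ is smaller than any fixed power of $\delta$ for small $\delta$, we obtain
$$u_t\le(1-2\delta)V+O(P+\eta),\qquad\chi\mathsf E_t\cos\Delta\ge1+\tfrac78\delta-u_t.\tag{13}$$
Combining (12), (13), and (H3) gives
$$1\le X\le a+2,\qquad\frac\beta8\le Y\le(1-\delta)V,\qquad Y\ge\frac{\delta}{100}\ \text{ if }\cos\theta_t<\frac12.\tag{14}$$

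*Step 4: The update direction.* By Step 1, $\langle\nabla\bar F_0^{(t)}(\bar\omega_t),v_t\rangle\le0$, that is,
$$(X+ax)x+(ay-Y)y\le0.\tag{15}$$
Since $\bar F_1^{(t)}(\bar\omega_t)\le0$, (9) and (10) give $x\ge-o(1)$. Then (14) and (15) give
$$-o(1)\le ay\le Y+o(1).\tag{16}$$

We claim that $\bar F_1^{(t)}(\bar\omega_t)=0$. Otherwise, $\bar\omega_t$ minimizes $\bar F_0^{(t)}$ over $\mathcal X$, which contains $0$. This forces $(X+ax)(1+x)+(ay-Y)y\le0$. But the left side is at least $1-o(1)-V^2/(4a)>0$.

By the claim and convexity, $\langle\nabla\bar F_1^{(t)}(\bar\omega_t),v_t\rangle\ge0$. With (9) and (10), this yields
$$x\le o(1)|y|,\qquad\text{and hence}\qquad x=o(1).\tag{17}$$

In particular, $|v_t|\le2V/a$, so the only edge of the box that $\bar\omega_t$ can reach is $\operatorname{Re}z=1$. If $\bar\omega_t$ is on this edge, then $|v_t|\ge1-r_t\cos\theta_t$. If it is not, then $\nabla\bar F_0^{(t)}(\bar\omega_t)$ is a multiple of $\nabla\bar F_1^{(t)}(\bar\omega_t)$, and (9)–(11) give $ay=Y+o(1)$. Taking $2V/a<1/10$ and $a\eta\le\beta/8$, and using (16), we conclude that
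$$ay=Y+o(1)\ \text{ if }\cos\theta_t\le\tfrac78,\qquad\quad y\ge\eta-o(1)\ \text{ if }r_t\le1-\eta.\tag{18}$$

Finally,
$$\log(\omega_{t+1}/\omega_t)=\gamma_t(x+iy)+O(\gamma_t^2|x+iy|^2).\tag{19}$$
Thus, $r_{t+1}-r_t=o(1)\ell_t$ and $\theta_{t+1}-\theta_t=\ell_t(ay+o(1))$. By (14) and (16), (H4) holds for $t+1$.

*Step 5: The forward push persists.* Expanding the definition of $u_{t+1}$ gives
$$u_{t+1}-u_t=\ell_t\big[-u_t+ay\,\chi\mathsf E_t\cos\Delta+o(1)\big].\tag{20}$$
One step changes $u_t-\varphi(\theta_t)$ by $O(1/q)$. To prove (H3) for $t+1$, it therefore suffices to show that this quantity increases when $u_t\le\varphi(\theta_t)+\beta/8$. In that case, $u_t\le\delta/8$, and (13) gives $\chi\mathsf E_t\cos\Delta\ge1+\frac34\delta$.

Suppose that $\cos\theta_t>\frac78$. Then $\varphi(\theta_{t+1})=\varphi(\theta_t)=-\beta/4$ and $u_t\le-\beta/8$. By (16), the bracket in (20) is at least $\beta/8-o(1)>0$.

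Suppose instead that $\cos\theta_t\le\frac78$. Then $ay=Y+o(1)$ by (18). Since $\varphi$ is $\frac{\delta}{16}$-Lipschitz, the increment of $u_t-\varphi(\theta_t)$, divided by $\ell_t$, is at least
$$-u_t+\big(1+\tfrac\delta2\big)Y-o(1)=\beta\cos\theta_t+\tfrac\delta2Y+O(\eta).$$
By (14), this is at least $\beta/2-O(\eta)$ when $\cos\theta_t\ge\frac12$, and at least $\delta^2/200-\delta^3-O(\eta)$ otherwise. Both are positive.

*Step 6: Upper bound on the radius.* If $y\ge0$, then $x\le o(1)y$ by (17). If $y<0$, then (14) and (15) give $x\le(Y/X)y\le2\eta y$. In both cases,
$$x-\eta y\le-\tfrac\eta4(|x|+|y|).$$
By (19), the quantity $\Lambda_t=\log r_t-\eta\theta_t$ therefore satisfies
$$\Lambda_{t+1}\le\Lambda_t-\tfrac\eta8\gamma_t|v_t|.\tag{21}$$
Let $k=\max\{0,\lfloor\theta_{t+1}/2\pi\rfloor\}$, and let $s\le t+1$ be the first index with $\theta_s\ge2\pi k$. Then $\theta_s=2\pi k+o(1)$. Since $\operatorname{Re}\omega_s\le1$, we have $\log r_s\le o(1)$. By (21),
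$$\log r_{t+1}\le\log r_s+2\pi\eta\le7\eta.$$

*Step 7: Lower bound on the radius.* We claim that $\tilde r_k\ge1-3\eta$ for all $k\le t$. Suppose that $k$ is the first index at which this fails. By (10), $r_k\le1-3\eta+o(1)$.

Recall that $r_1=1$ and $r_{j+1}-r_j=o(1)\ell_j$. Hence, there is an $s<k$ with $1\le\sum_{j=s}^{k-1}\ell_j\le1+1/q$, and $r_j\le1-\eta$ for $s\le j\le k$. By (18), (19), and (H4),
$$a\eta/2\le\theta_k-\theta_s\le2V.$$

Splitting the average that defines $n_k$ at index $s$ gives $n_k=\lambda n_s+(1-\lambda)n'$, where $|n'|\le1$ and
$$1\ge\lambda=\frac{B_s}{B_k}\prod_{j=s+1}^k(1-\rho_j)\ge e^{-1}-o(1).$$
Here, $B_s>B_k$ by the choice of $k$. Taking the inner product with $e^{i\theta_k}$ and applying (10) at $s$ and $k$, we get
$$1-o(1)\le1-\lambda\big(1-\cos(a\eta/2)\big).$$
This is false for large $q$, which proves the claim. By (10), $r_{t+1}\ge\tilde r_t-o(1)\ge1-4\eta$. With Step 6, this gives (H1) for $t+1$ and completes the induction. In particular, $0.9\le r_t\le1.1$ for all $t$.

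*Step 8: Winding.* Suppose that $\sum_t\gamma_t=\infty$ and $\theta_t\not\to\infty$. Then the nonincreasing sequence $\Lambda_t$ has a finite limit, and (21) gives $\sum_t\gamma_t|v_t|<\infty$. Hence, $\omega_t$ converges and $\liminf_t|v_t|=0$. Also, $S_t\to0$, because $\sum_t\rho_t=\infty$. Since $\bar F^{(t)}=\hat F^{(t)}$ here, the argument for $(\ast)$ shows that the limit is stationary. This is impossible in the annulus, so $\theta_t\to\infty$. ∎
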